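# Learning From Reviews: The Value of Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

When reviews depend on the public belief, a summary and a full history generate different data, so data processing does not rank them. This paper compares the full history with every recursive summary: a public record updated from its previous value and the latest review. Quality is binary and the set of review categories is finite. Let $N(n)$ be the number of full-history reviews needed to Blackwell dominate every recursive summary of $n$ reviews. If review probabilities are continuous, positive, and informative at every belief, then $\limsup N(n)/n$ equals a ratio of two error exponents, and the optimal summary exponent has a variational formula over concave functions. The ratio is one when reviews are least informative at an extreme belief. In other markets it can be arbitrarily large, and a simple count can be exponentially more accurate than the full history. In smooth markets with sufficiently noisy reviews, $N(n)$ exceeds $n$ by at most a small fraction plus a constant. A convexity condition characterizes dominance at equal dates under arbitrary initial public information. It holds in the herding model when the private log-likelihood ratio has a smooth, positive, log-concave density.

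JEL Codes: C11, C44, D83, L15

Keywords: Blackwell order, endogenous selection, online reviews, social learning, summary statistics

## 1. Introduction

Acemoglu et al. (2022) ask how a rating system affects learning when the public belief determines who buys and reviews. One of their main conclusions is that a summary can produce faster learning than the full history. Xon (2026) shows that the rate formula behind this conclusion is incorrect. A summary cannot contain more information than the history it generates. Under complete learning, its almost-sure exponent is therefore at most the full-history exponent.

That argument leaves open whether customers can be better off under a summary. Customers who see a summary hold different beliefs from customers who see everything, so the two systems collect different reviews. The difference drops out of Xon's bound because both beliefs approach the truth. It persists at finite dates and on the rare paths that account for mistakes and expected losses. Each system must therefore be evaluated on its own data.

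This paper makes that comparison for all *recursive summaries*, which update a public record using only its previous value and the latest review. Counts, exact running averages, discounted scores, and ordered lists of recent reviews belong to this class. Quality is binary and there are finitely many review categories. The value of forgetting is measured by $N(n)$, the number of full-history reviews that do at least as well as every recursive summary of $n$ reviews in every decision problem.

Theorem 1 determines the growth of $N(n)$ whenever review probabilities are continuous, positive, and informative at every belief. Let $Bf(q)$ be the expectation of $f$ at the posterior reached from belief $q$ after one review. Let $\Gamma^F$ be the lower exponential decay rate of the full-history error probability. Then

$$\limsup_{n\to\infty}\frac{N(n)}n=\frac{\Gamma^*}{\Gamma^F},\qquad \Gamma^*=-\log\,\sup_{f\in\mathcal C}\,\inf_{0<q<1}\frac{Bf(q)}{f(q)},\tag{1}$$

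where $\mathcal C$ consists of the nonzero, concave, piecewise linear functions on $[0,1]$ that vanish at both ends. The number $\Gamma^*$ is the optimal error exponent over recursive summaries. No separation condition or direction of selection is assumed.

If reviews are least informative at an extreme belief, the ratio is one. If they are nearly uninformative at intermediate beliefs, the full history can linger there while a summary avoids those beliefs. Proposition 1 gives strictly separated review probabilities for which the count of favorable reviews attains $\Gamma^*$, and the full-history exponent is smaller by an arbitrarily large factor. Less information can thus produce faster learning, although the mechanism differs from the published one.

Two further theorems concern finite horizons. Theorem 2 shows that the full history dominates at every date, for all initial public information, exactly when $B$ preserves convexity. With two categories and affine review probabilities, this holds under positive selection and fails under negative selection. It also holds in Xon's example and in the herding model with a smooth, positive, log-concave density of private log-likelihood ratios. Theorem 3 does not require convexity preservation. In a smooth market where the review distribution changes by a small amount $\varepsilon$ over one belief step, $N(n)\le(1+O(\varepsilon))n+O(1)$, with constants depending on a nondegeneracy bound.

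Kremer, Mansour, and Perry (2014), Che and Hörner (2018), and Koh and Li (2026) study platforms that withhold information and can use it later. A recursive summary loses whatever it stops showing. Çelen and Kariv (2004) and Callander and Hörner (2009) study herding with an immediate predecessor and with counts. Zhao (2026) characterizes eventual learning from garbled actions, and Sato and Shimizu (2025) compare private signal structures under the full history. Mu et al. (2021) compare large independent samples in the Blackwell order, and the ratio in (1) is an analogue of their dominance ratio for endogenous data.

Several tools come from elsewhere. Comparing Markov processes by propagating convexity is standard; see Müller and Stoyan (2002) and, for one-dimensional diffusions, Bergman, Grundy, and Wiener (1996) and El Karoui, Jeanblanc-Picqué, and Shreve (1998). Following risk forward across decision thresholds parallels Dupire (1994). Formula (1) restricts the Collatz–Wielandt eigenvalue formula to concave functions, and its proof uses a convex-order version of the subinvariant measures of Vere-Jones (1967).

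The next section defines the comparison. The asymptotic theorem and the count example follow. The two finite-horizon results come next, and the last section states the limits of the analysis.

## 2. The comparison across systems

Quality is $Q\in\{0,1\}$, with prior $\eta=\mathbb P(Q=1)\in(0,1)$. At public belief $q$, the next recorded action falls in category $i$ with probability $\pi_Q(i,q)$. Every recorded action is called a review, although a category may represent no purchase. Write $\pi(q)$ for the experiment $(\pi_0(\cdot,q),\pi_1(\cdot,q))$. A market is *regular* if these probabilities are positive and continuous on $[0,1]$ and $\pi_0(\cdot,q)\ne\pi_1(\cdot,q)$ for every $q\in[0,1]$.

A recursive summary starts from a constant $S_0$ and evolves according to

$$S_{n+1}=g_{n+1}(S_n,Y_{n+1},U_{n+1}),\qquad q_n=\mathbb P(Q=1\mid S_n).\tag{2}$$

Given quality and the past, the review $Y_{n+1}$ has law $\pi_Q(\cdot,q_n)$. The $U_n$ are independent randomizations, the records take values in standard Borel spaces, and the date is known. The full history $F_n$ is the system that retains every review. Unlike the history in Xon (2026), it is generated by customers who observe it.

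Write $\succeq$ for Blackwell dominance and define

$$N(n)=\inf\{N: F_N\succeq S_n\text{ for every recursive summary }S\}.$$

A summary may stop updating, so $N$ is nondecreasing. In a regular market $N(n)\ge n$, because the full history is itself recursive and becomes strictly more informative at every date.

Category $i$ has predictive probability $\bar\pi(i,q)=q\pi_1(i,q)+(1-q)\pi_0(i,q)$ and leads to the posterior $y_i(q)=q\pi_1(i,q)/\bar\pi(i,q)$. Set

$$Bf(q)=\sum_i\bar\pi(i,q)f(y_i(q)).$$

Since $S_{n+1}$ garbles $(S_n,Y_{n+1})$, Jensen's inequality gives

$$\mathbb E f(q_{n+1})\le\mathbb E\,Bf(q_n)\qquad\text{for convex }f.\tag{3}$$

Under the full history, equality holds for every $f$. The obstacle to iterating (3) is that $Bf$ need not be convex.

It is convenient to use log odds $x=\log\{q/(1-q)\}$ and to represent $f$ by $\psi(x)=f(q)/(1-q)$. Then $f$ is convex exactly when $\psi$ is convex in $e^x$. With $a_i(x)=\pi_0(i,q)$ and $z_i(x)=\log\{\pi_1(i,q)/\pi_0(i,q)\}$, the operator becomes

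$$B\psi(x)=\sum_i a_i(x)\,\psi(x+z_i(x)).\tag{4}$$

It fixes the functions $1$ and $e^x$.

Represent a signal by the measure $\mu(dx)=\mathbb P(Q=0,\ \text{posterior log odds}\in dx)$. Appending one review produces the measure $\mu B$, defined by $\int\psi\,d(\mu B)=\int B\psi\,d\mu$. The *risk function* of a measure is

$$r_\mu(t)=\int\tau_t\,d\mu,\qquad \tau_t(x)=\min\{e^x,e^t\}.$$

For a signal, this is the minimal expected loss when missing high quality costs $1$ and accepting low quality costs $e^t$. In particular, $r_\mu(0)$ is the error probability. A finite, nonzero risk function is nondecreasing, is concave in $e^t$, and satisfies

$$|\log r_\mu(t)-\log r_\mu(t')|\le|t-t'|.\tag{5}$$

The risk of every signal is at most the no-information risk $r_0(t)=\min\{\eta,(1-\eta)e^t\}$.

For two signals with the same prior, Blackwell's (1953) theorem makes three statements equivalent: the second is a garbling of the first; the first gives a weakly larger expectation to every convex function of the posterior; and the first has weakly smaller risk at every $t$. Write $r_n^S$ and $r_n^F$ for the risks of $S_n$ and $F_n$. If $S_n$ has measure $\mu_n$, then $r_{n+1}^S\ge r_{\mu_nB}$, with equality for the full history.

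## 3. The fastest recursive summary

Define the error probabilities and the full-history exponent by

$$e_n^F=r_n^F(0),\qquad e_n^*=\inf_S r_n^S(0),\qquad \Gamma^F=\liminf_n-\frac1n\log e_n^F.$$

The infimum allows the summary to be tailored to the horizon. For $s\in[0,1]$, let

$$C_s(q)=-\log\sum_i\pi_1(i,q)^s\pi_0(i,q)^{1-s}.$$

The Chernoff information of one review is $C(q)=\max_sC_s(q)$.

THEOREM 1 (The value of forgetting). *Fix a regular market and a prior, and define $\Gamma^*$ by* (1).

(i) *The optimal error satisfies $-n^{-1}\log e_n^*\to\Gamma^*$. For each $\Gamma<\Gamma^*$, a single recursive summary has error $O(e^{-\Gamma n})$.*

(ii) *The exponents satisfy*

$$0<\max_s\min_qC_s(q)\le\Gamma^F\le\Gamma^*\le\min\{C(0),C(1)\}.\tag{6}$$

(iii) *The number of full-history reviews needed for dominance satisfies $\limsup_nN(n)/n=\Gamma^*/\Gamma^F$.*

A review changes the risk at threshold $t$ only through beliefs near $t$. At extreme thresholds those beliefs generate nearly the same experiment, so selection has little effect. The following lemma makes this precise. For a fixed experiment $\sigma$ with positive probabilities, let

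$$A_\sigma r(t)=\sum_i\sigma_1(i)\,r\!\left(t-\log\frac{\sigma_1(i)}{\sigma_0(i)}\right).$$

This is the risk after appending an independent draw from $\sigma$ to a signal with risk $r$. Put $M=1+\sup_{i,x}|z_i(x)|$. The auxiliary experiments in this section all have log-likelihood ratios bounded by $M$ in absolute value.

LEMMA 1 (Extreme thresholds). *In a regular market there is an integer $j$ with the following property. Given $m\ge1$ and $m'\ge m+j$, there are experiments $\underline\sigma,\bar\sigma$ arbitrarily close to $\pi(1)$ and a number $t_0>0$ such that $m'$ draws from $\underline\sigma$ dominate $m$ draws from $\bar\sigma$, and*

$$A_{\bar\sigma}r_\mu(t)\le r_{\mu B}(t)\le A_{\underline\sigma}r_\mu(t)\tag{7}$$

*for every $t\ge t_0$ and every measure $\mu$ with finite risk. The same statement holds for $\pi(0)$ and $t\le-t_0$.*

PROOF. Evaluate experiments at the uniform prior. Write $\sigma\gg\sigma'$ if $\sigma$ has strictly smaller risk throughout the closed interval spanned by the log-likelihood ratios of $\sigma'$. Outside that interval $\sigma'$ has the no-information risk, so $\gg$ implies $\succeq$. By compactness and continuity, $\gg$ survives small perturbations of both experiments.

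Let $\sigma=\pi(1)$ and $\sigma_Q^\gamma=\sigma_Q+\gamma(\sigma_Q-\sigma_{1-Q})$. This perturbation preserves predictive probabilities and multiplies the posterior deviation $X=q-1/2$ by $1+2\gamma$. For $k\in[\min X,\max X]$, choose a nonempty proper upper set $D$ of values of $X$ with $(X-k)^+=(X-k)\mathbf 1_D$. For $b>1$,

$$\mathbb E(bX-k)^+\ge\mathbb E(X-k)^++(b-1)\mathbb E[X\mathbf 1_D]>\mathbb E(X-k)^+.$$

Hence $\sigma^\gamma\gg\sigma\gg\sigma^{-\gamma}$ for small $\gamma>0$.

Let $z_-<0<z_+$ be the extreme log-likelihood ratios of $\sigma$, and choose $j$ with $j\min\{z_+,-z_-\}>z_+-z_-$. Every $t\in[mz_-,mz_+]$ is within $z_+-z_-$ of a log-likelihood ratio attainable in $m$ draws. From that value, $j$ more draws can end strictly on either side of $t$. They therefore strictly reduce the risk at $t$, and $\sigma^{\otimes m'}\gg\sigma^{\otimes m}$. For small $\gamma$, the experiments $\underline\sigma=\sigma^{-\gamma}$ and $\bar\sigma=\sigma^\gamma$ inherit this comparison. They also satisfy $\underline\sigma\preceq\pi(q)\preceq\bar\sigma$ for $q$ near one.

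If $|x-t|\ge M$, each of these three experiments leaves the expected value of $\tau_t$ equal to $\tau_t(x)$. If $|x-t|<M$ and $t$ is large, their Blackwell ranking orders the three expected values. Integration against $\mu$ gives (7). The other endpoint is symmetric. □

PROOF OF THEOREM 1. *Step 1: two one-sided bounds.* The function $\phi_s(q)=q^s(1-q)^{1-s}$ satisfies $B\phi_s=e^{-C_s}\phi_s$ and $\phi_s(q)\ge\min\{q,1-q\}$. Thus $\Gamma^F\ge\min_qC_s(q)$ for every $s$. Regularity makes this bound positive at $s=1/2$.

Suppose $f\in\mathcal C$ and $Bf\ge\rho f$. Applying (3) to $-f$ gives $\mathbb Ef(q_n)\ge\rho^nf(\eta)$ for every summary. Since $f$ is bounded by a multiple of $\min\{q,1-q\}$,

$$\limsup_n-\frac1n\log e_n^*\le\Gamma^*.\tag{8}$$

In particular, $\Gamma^*\ge\Gamma^F>0$. The bound $B\tau_0\ge e^{-M}\tau_0$ shows that $\Gamma^*$ is finite.

*Step 2: a measure whose risk contracts.* Fix $\rho\in(e^{-\Gamma^*},1)$ and a finite set $\mathcal G$ of thresholds. Consider the convex cone generated by the vectors

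$$\big(B\tau_t(x)-\rho\tau_t(x)\big)_{t\in\mathcal G},\qquad x\in\mathbb R.$$

If this cone missed the open negative orthant, separation would give a nonzero, nonnegative combination $\psi$ of the $\tau_t$ with $B\psi\ge\rho\psi$. Such a combination represents a member of $\mathcal C$, contrary to the choice of $\rho$. Hence some nonzero, finitely supported measure $\mu_{\mathcal G}$ satisfies $r_{\mu_{\mathcal G}B}\le\rho r_{\mu_{\mathcal G}}$ on $\mathcal G$.

Normalize $\tau_0\mu_{\mathcal G}$ to be a probability measure. Let $\mathcal G$ increase to a countable dense set, and take a weak limit point $\nu$ on $[-\infty,\infty]$. The function

$$h_t=(B\tau_t-\rho\tau_t)/\tau_0$$

extends continuously to this space, with positive endpoint values $1-\rho$ and $(1-\rho)e^t$. For $t$ in the dense set, $\int h_t\,d\nu\le0$. It follows that $\nu(\mathbb R)>0$ and that the inequality survives restriction to $\mathbb R$.

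Set $\mu=\nu|_{\mathbb R}/\tau_0$ and $w=r_\mu$. The function $w$ is finite and positive, and continuity gives

$$r_{\mu B}\le\rho w\quad\text{on }\mathbb R.\tag{9}$$

As $t\to\infty$, both $w(t)$ and $r_{\mu B}(t)$ increase to $\int e^x\,d\mu$. By (9), this limit is infinite. Likewise, $e^{-t}w(t)\to\mu(\mathbb R)=\infty$ as $t\to-\infty$.

*Step 3: implementation.* For $c>0$, define $w_c=\min\{cw,r_0\}$. This function is concave in $e^t$ and equals $r_0$ outside a compact set. Its negative second derivative in $e^t$, carried to log odds, is a compactly supported measure $\mu_c$ with $\int d\mu_c=1-\eta$ and $\int e^x\,d\mu_c=\eta$. Thus $w_c$ is the risk of a signal. On any given compact interval, $w_c=cw$ and $\mu_c=c\mu$ once $c$ is small.

Fix $\rho'\in(\rho,1)$. By (5), the experiments in Lemma 1 can be chosen so close together that $A_{\underline\sigma}w\le(\rho'/\rho)A_{\bar\sigma}w$ for each endpoint. For $|t|\ge t_0$, (7) and (9) then give

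$$r_{\mu_cB}(t)\le cA_{\underline\sigma}w(t)\le c\frac{\rho'}\rho A_{\bar\sigma}w(t)\le c\frac{\rho'}\rho r_{\mu B}(t)\le c\rho'w(t).$$

For $|t|\le t_0$, the function $B\tau_t-\tau_t$ vanishes outside $[-t_0-M,t_0+M]$. For all sufficiently small $c$, therefore, $r_{\mu_cB}(t)=c\,r_{\mu B}(t)\le c\rho w(t)$. Since also $r_{\mu_cB}\le r_0$,

$$r_{\mu_cB}\le w_{\rho'c}\quad\text{on }\mathbb R.\tag{10}$$

Fix such a $c$. By Step 1 and (5), $r_n^F\to0$ uniformly on compact sets. Hence $r_{n_0}^F\le w_c$ at some date $n_0$. Keep the full history until that date, and then garble it to a signal with measure $\mu_c$. By (10), the record and the next review can be garbled to $\mu_{\rho'c}$, then to $\mu_{(\rho')^2c}$, and so on. This recursive summary has error $O((\rho')^n)$. Together with (8), it proves (i).

*Step 4: the endpoint bound.* Take $\bar\sigma$ close to $\pi(0)$ as in Lemma 1. Every summary satisfies $r_{n+1}^S(t)\ge A_{\bar\sigma}r_n^S(t)$ for $t\le-t_0$. Let $Z_l$ be the log-likelihood ratio of the first $l$ independent draws from $\bar\sigma$. Iterate the inequality from $-t_0$, retaining only paths with $Z_l\ge0$ for all $l\le n$. Using (5) and a change of measure,

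$$\begin{aligned}r_n^S(0)&\ge\mathbb E_1\big[r_0(-t_0-Z_n)\mathbf 1\{\min_{l\le n}Z_l\ge0\}\big]\\&\ge r_0(-t_0)\,\mathbb P_0(\min_{l\le n}Z_l\ge0)\ \ge\ \frac{r_0(-t_0)}n\,\mathbb P_0(Z_n\ge0).\end{aligned}$$

The last inequality holds because a sequence with nonnegative sum has a cyclic shift with nonnegative partial sums. By Chernoff (1952), $-n^{-1}\log\mathbb P_0(Z_n\ge0)$ converges to the Chernoff information of $\bar\sigma$. Letting $\bar\sigma\to\pi(0)$ gives $\Gamma^*\le C(0)$. Exchanging the qualities completes (ii).

*Step 5: from errors to dominance.* Fix $\alpha>\Gamma^*/\Gamma^F$. Choose $m$ and $m'\ge m+j$ with $\Gamma^*/\Gamma^F<m'/m\le\alpha$, apply Lemma 1, and put $t_1=t_0+m'M$. For all large $k$, we have $e_{km'}^F\le e^{-2t_1}e_{km}^*$. The sequence $e_n^F$ decreases to zero, and Step 1 makes each $e_n^*$ positive. Hence some integer $R$ satisfies

$$e_{km'+R}^F\le e^{-2t_1}e_{km}^*\qquad\text{for every }k\ge0.\tag{11}$$

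For any summary, we show by induction that $r_{km'+R}^F\le r_{km}^S$ everywhere. The case $k=0$ is immediate. On $[-t_1,t_1]$, the inequality follows for every $k$ from (5) and (11). For $|t|>t_1$, (7) can be iterated $m'$ times without leaving its range of validity. Thus

$$r_{(k+1)m'+R}^F(t)\le A_{\underline\sigma}^{m'}r_{km'+R}^F(t)\le A_{\underline\sigma}^{m'}r_{km}^S(t)\le A_{\bar\sigma}^{m}r_{km}^S(t)\le r_{(k+1)m}^S(t).$$

The second inequality is the induction hypothesis, and the third is the sample comparison in Lemma 1. It follows that $N(n)\le m'\lceil n/m\rceil+R$, so $\limsup_nN(n)/n\le\alpha$.

Conversely, fix $0<\alpha<\Gamma^*/\Gamma^F$. Let $l$ run through a sequence attaining the lower limit that defines $\Gamma^F$, and put $n=\lfloor l/\alpha\rfloor$. By (i), $e_n^*<e_l^F$ eventually. Then $N(n)>l\ge\alpha n$, which proves (iii). □

COROLLARY 1 (Least informative reviews at an extreme belief). *Suppose the market is regular and $\pi(q)\succeq\pi(q^\circ)$ for all $q$, where $q^\circ\in\{0,1\}$. Then $\Gamma^F=\Gamma^*=C(q^\circ)$ and $N(n)=n+o(n)$.*

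PROOF. Each $C_s$ is monotone in the Blackwell order, so the lower and upper bounds on the exponents in (6) coincide. □

The hypothesis has a simple sufficient condition in the model of Acemoglu et al. (2022). Let $\theta$ and $\zeta$ be independent ex ante and ex post tastes, with $\mathbb E\zeta=0$, and let $p$ be the price. Record only whether each customer leaves the top review, whose threshold is $\lambda$. Its probability is

$$\pi_Q(q)=\int_{\theta\ge p-q}\bar G(\lambda+p-\theta-Q)\,dF_\theta(\theta),$$

where $\bar G$ is the survival function of $\zeta$. If $\bar G$ is log-concave, the marginal buyer's top review has the largest likelihood ratio among buyers. Hence $\pi_1/\pi_0$ is nondecreasing in $q$. So is $(\pi_1-\pi_0)/(1-\pi_0)$. Both likelihood ratios therefore move away from one as $q$ rises. Corollary 1 applies to every regular market of this form, whatever the distribution of $\theta$.

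## 4. A market in which counts are faster

Take two categories, favorable and unfavorable, and prior $1/2$. Let the probabilities of a favorable review be

$$\pi_1(q)=\frac{\chi(q)}{1+\chi(q)},\qquad\pi_0(q)=\frac1{1+\chi(q)}.$$

The function $\chi>1$ is smooth and satisfies $\chi(q)=\chi(1-q)$. For a small $\gamma>0$, require

$$\chi(q)=\begin{cases}3,&q/(1-q)=1,\\ e^\gamma,&5/4\le q/(1-q)\le7/4,\\ 2,&q/(1-q)\ge2.\end{cases}\tag{12}$$

This market is regular. It is also strictly separated, since $\max_q\pi_0(q)<1/2<\min_q\pi_1(q)$.

PROPOSITION 1 (An unbounded gain from counting). *In market* (12), *the count of favorable reviews has error at most $(8/9)^{n/2}$ and attains $\Gamma^*=\frac12\log(9/8)$. In contrast, $\limsup_n-n^{-1}\log e_n^F$ tends to zero as $\gamma\downarrow0$.*

PROOF. Under the count, let $D_n$ be the number of favorable reviews minus the number of unfavorable reviews. Symmetry makes the posterior odds at $d$ and $-d$ reciprocal. In particular, the odds at $D_n=0$ equal one.

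By induction, the odds at $D_n=d\ge1$ are at least $2^d$. They are a weighted average of the odds along the two incoming transitions. A favorable review from $d-1$ gives at least $2^{d-1}\cdot2$, and an unfavorable review from $d+1$ gives at least $2^{d+1}/2$.

The count therefore visits only beliefs at which $\chi\ge2$. By symmetry, its error is at most

$$\mathbb P_1(D_n\le0)\le\mathbb E_1\big[2^{-D_n/2}\big]\le(8/9)^{n/2}.$$

Since $C(0)=C(1)=\frac12\log(9/8)$, Theorem 1 shows that this exponent is optimal.

Under the full history, a favorable review followed by an unfavorable one gives odds $3/2$. Let $j=\lfloor\gamma^{-1}\log(7/6)\rfloor$. Any subsequent block containing $j$ reviews of each kind keeps the odds in $[5/4,7/4]$ and returns them to $3/2$. Under either quality, these blocks have total probability

$$\binom{2j}j4^{-j}\cosh(\gamma/2)^{-2j}\ge\frac{\cosh(\gamma/2)^{-2j}}{2j+1}.$$

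At odds $3/2$ the conditional error is $2/5$. Repeating the blocks and using the monotonicity of $e_n^F$ gives

$$\limsup_n-\frac1n\log e_n^F\le\frac{\log(2j+1)}{2j}+\log\cosh(\gamma/2),$$

which tends to zero with $\gamma$. □

After two conflicting reviews, their order is informative. Retaining it moves the public belief into a region where reviews are nearly uninformative, a weak form of the confounding in Smith and Sørensen (2000). The count discards the order and returns the belief to $1/2$.

## 5. Dominance at every date

In this section the probabilities need only be positive and continuous on $(0,1)$. Allow a public *launch signal* with finitely many values and interior posteriors. The full history starts from this signal, and a summary starts from any garbling of it.

THEOREM 2 (Data processing across systems). *The following are equivalent.*

(a) *For every prior, launch signal, recursive summary, and date, $F_n\succeq S_n$.*

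(b) *The operator $B$ maps convex functions on $(0,1)$ to convex functions.*

*Suppose also that the probabilities are twice continuously differentiable and $y_1(q)<\dots<y_\ell(q)$ for all $q$. Put $\Pi_{Q,j}=\sum_{i\ge j}\pi_Q(i,\cdot)$. Then* (a) *and* (b) *hold if and only if, for every $q$ and $j=2,\dots,\ell$,*

$$(1-k)\,(q\Pi_{1,j})''-k\,\big((1-q)\Pi_{0,j}\big)''\ge0\qquad\text{for }k\in\{y_{j-1}(q),y_j(q)\}.\tag{13}$$

PROOF. Under (b), iteration of (3) gives, for convex $f$,

$$\mathbb Ef(q_n^S)\le\mathbb EB^nf(q_0^S)\le\mathbb EB^nf(q_0^F)=\mathbb Ef(q_n^F).$$

If (b) fails, some convex $f$ has $Bf$ strictly above one of its chords at a point $\eta$. Take $\eta$ as the prior and let the launch signal split it into the endpoints of that chord. The summary that discards the launch signal and keeps the first review violates (a).

On a compact subinterval, a convex function is an affine function plus a positive mixture of the functions $f_k(q)=(q-k)^+$. It therefore suffices to test (b) on these functions. Write

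$$G_j(q)=(1-k)q\Pi_{1,j}(q)-k(1-q)\Pi_{0,j}(q).$$

Then $Bf_k=\max_{1\le j\le\ell+1}G_j$, where $G_1=q-k$ and $G_{\ell+1}=0$ are affine. For $2\le j\le\ell$, the index $j$ attains the maximum exactly when $y_{j-1}(q)\le k\le y_j(q)$.

If $k$ lies strictly between these posteriors, $Bf_k=G_j$ near $q$. Convexity and continuity in $k$ then imply (13).

Conversely, (13) is affine in $k$ and so holds on the whole interval between the two posteriors. At each point, $Bf_k$ is then touched from below by a twice differentiable function with nonnegative second derivative there. For any $\epsilon>0$, the function $Bf_k+\epsilon q^2$ minus an affine function consequently has no interior local maximum. Thus $Bf_k+\epsilon q^2$ lies below its chords. Let $\epsilon\downarrow0$. □

With two categories and affine favorable-review probabilities $\pi_1>\pi_0$, condition (13) reads

$$(1-k)\pi_1'+k\pi_0'\ge0.$$

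It holds when both slopes are positive and fails when both are negative. Positive selection, which Acemoglu et al. (2022) associate with an advantage for summaries, thus guarantees dominance of the full history in this class.

In the example of Xon (2026),

$$(q\pi_1)''=\frac{22-15q}{40}>0,\qquad\big((1-q)\pi_0\big)''=\frac{15q-17}{40}<0.$$

Hence $N(n)=n$ at every horizon. The ordered history of the two categories dominates every recursive summary of them in every decision problem.

Under negative selection, dominance can fail even for counts and without a launch signal. Take $\pi_0=3/8-q/4$, $\pi_1=7/8-q/4$, and prior $1/2$. The first two reviews have the same law in both systems. If they agree, the third does not change the best guess. With probability $7/16$ they disagree, leaving the full history at $1/2\pm1/28$ and the count at $1/2$. The best guess then follows the third review and has conditional error $1/4+(q-1/2)^2/2$. After three reviews, the count's error is smaller by $1/3584$.

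Theorem 2 also applies to the herding model of Bikhchandani, Hirshleifer, and Welch (1992) and Smith and Sørensen (2000). Agents have common payoffs and finitely many actions, each uniquely optimal on an interval of posteriors. Each agent combines the public belief with a private log-likelihood ratio $X$, which is independent and identically distributed conditional on quality. Her action is the recorded category. Let $g_0$ and $g_1(x)=e^xg_0(x)$ be the densities of $X$. Smith, Sørensen, and Tian (2021) use log-concavity of these densities to make posteriors monotone in the public belief. The same assumption ranks observation systems.

PROPOSITION 2 (Herding with log-concave signals). *Suppose $g_1$ is positive, continuously differentiable, and log-concave on $\mathbb R$. Then the conditions of Theorem 2 hold. Every agent weakly prefers the full history to any recursive summary, including action counts and ordered lists of recent actions. Under the full history, a more informative launch signal weakly benefits every agent.*

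PROOF. Consider the cutoff $c$, in posterior log odds, between two adjacent actions. At public odds $L$, the corresponding signal cutoff is $x=c-\log L$. Put $v=e^{-c}k/(1-k)$. The left side of (13) has the sign of the second derivative in $L$ of

$$L\,\mathbb P_1(X>x)-ve^c\,\mathbb P_0(X>x).$$

The first derivative is $\mathbb P_1(X>x)+(1-v)g_1(x)$. Thus (13) is equivalent to

$$(1-v)h(x)\le1,\qquad h=g_1'/g_1.\tag{14}$$

The two relevant values of $v$ equal $\mathbb E_0[e^{X-x}\mid X\in W]$, where $W$ is the signal interval of either adjacent action. Each lies between one and the value for the corresponding half-line. Since (14) is affine in $v$ and holds at $v=1$, it suffices to take $W=(-\infty,x)$ or $W=(x,\infty)$.

Log-concavity makes $h$ nonincreasing, so $(e^{x-y}-1)(h(y)-h(x))\ge0$ for all $y$. Therefore

$$h(x)\int_W(e^{x-y}-1)g_1(y)\,dy\le\int_W(e^{x-y}-1)g_1'(y)\,dy=e^x\,\mathbb P_0(X\in W).$$

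The equality is integration by parts. Its boundary terms vanish because $g_0$ and $g_1$ are log-concave densities. The left side equals $h(x)(1-v)e^x\mathbb P_0(X\in W)$, which proves (14).

An agent's optimal expected payoff is convex in the public belief, so Theorem 2 gives the first welfare claim. For the second, use the summary that garbles the launch signal and retains all actions. □

Gaussian signals with a common variance satisfy these hypotheses. So do signals with densities $2s$ and $2(1-s)$ on $[0,1]$.

## 6. A finite-horizon bound for noisy reviews

Return to regular markets without a launch signal, and suppose the probabilities are twice continuously differentiable. Let $\delta=\sup_{i,x}|z_i(x)|$ be the largest belief step. Choose $K\ge1$ and $\varepsilon>0$ such that, for all $i$ and $x$,

$$\delta\le K,\qquad a_i\ge1/K,\qquad\max_jz_j\ge\delta/K,\tag{15}$$

$$\max\{\delta|a_i'|,\ \delta^2|a_i''|,\ |z_i'|,\ \delta|z_i''|\}\le\varepsilon.\tag{16}$$

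Derivatives are taken in log odds. The number $\varepsilon$ measures how much the review distribution changes over one step. Selection may have either sign, and informativeness may be lowest at interior beliefs.

THEOREM 3 (A bound at every horizon). *For each $K$ there is a constant $K'$ such that, in every market satisfying* (15)–(16) *with $\varepsilon\le1/K'$,*

$$N(n)\le(1+K'\varepsilon)n+K'$$

*for every prior and every $n$.*

The proof inserts an auxiliary signal once every order $1/\varepsilon$ reviews. This restores convexity for a whole block, and each inserted signal is worth only a bounded number of reviews.

PROOF. All implied constants depend only on $K$, and $\varepsilon$ is taken sufficiently small. Convexity means convexity in $e^x$. Let $w=\tanh(4\delta)$, let $\Lambda$ be uniform on $[1-w,1+w]$, and define

$$E\psi(x)=\mathbb E\,\psi(x+\log\Lambda).$$

The range of $\log\Lambda$ has length $8\delta$. Jensen's inequality gives $E\psi\ge\psi$ for convex $\psi$.

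*Step 1: the auxiliary signal is worth boundedly many reviews.* Start the full history at any $x$. Under quality zero, the likelihood ratio of the subsequent reviews is a martingale starting at one. By (15), $\lceil8K\rceil$ consecutive maximal upward steps take it out of $(1-w,1+w)$, and they have probability at least $K^{-\lceil8K\rceil}$. Hence there is $R=R(K)$ such that it exits by time $R$ with probability at least $5/6$. Let $W$ be its value at the earlier of exit and $R$.

Then $\mathbb E(W-1)^+=\frac12\mathbb E|W-1|\ge5w/12$. Paths that have not exited contribute at most $w/6$, so

$$\mathbb E[(W-1)\mathbf 1\{W\ge1+w\}]\ge w/4.$$

For $k\in[1,1+w]$ and $W\ge1+w$, we have $W-k\ge(W-1)(1+w-k)/w$. Thus

$$\mathbb E(W-k)^+\ge\frac{1+w-k}4\ge\frac{(1+w-k)^2}{4w}=\mathbb E(\Lambda-k)^+.$$

The symmetric argument applies to $(k-W)^+$ for $k\in[1-w,1]$, and the remaining thresholds are immediate. Since the means agree, $W$ dominates $\Lambda$ in the convex order. Optional sampling gives

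$$E\psi\le B^R\psi\qquad\text{for every convex }\psi.\tag{17}$$

*Step 2: the evolution of curvature.* Let $\mathcal D\psi=\psi''-\psi'$. A continuously differentiable, piecewise twice continuously differentiable function is convex in $e^x$ exactly when $\mathcal D\psi\ge0$ away from its breakpoints. Write $\xi_i(x)=x+z_i(x)$ and $g=\mathcal D\psi$. Differentiating (4) yields

$$\mathcal DB\psi=\sum_ib_i\,g(\xi_i)+\sum_i\big\{u_i\psi(\xi_i)+v_i\psi'(\xi_i)\big\},\tag{18}$$

where

$$b_i=a_i(1+z_i')^2,\qquad u_i=a_i''-a_i',\qquad v_i=(2a_i'+a_iz_i')(1+z_i')+a_iz_i''.$$

Conditions (15)–(16) give $b_i\ge1/(4K)$ and

$$(\log b_i)'=O(\varepsilon/\delta),\qquad u_i=O(\varepsilon/\delta^2),\qquad v_i=O(\varepsilon/\delta).$$

There are at most $K$ categories.

Call the second sum in (18) the remainder. It vanishes for $\psi=1$ and $\psi=e^x$, because $B$ fixes these functions and $\mathcal D$ annihilates them. It is therefore a linear function of $g$ alone.

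Let $I(x)=[\min_i\xi_i(x),\max_i\xi_i(x)]$, an interval of length at most $2\delta$. Subtract a combination of $1$ and the exponential so that $\psi$ and $\psi'$ vanish at its left endpoint $\xi_-$. Then $\psi'(y)=\int_{\xi_-}^ye^{y-s}g(s)\,ds$. On $I(x)$, consequently, $|\psi'|=O(\delta)\sup_{I(x)}|g|$ and $|\psi|=O(\delta^2)\sup_{I(x)}|g|$. Hence

$$|\text{remainder at }x|\le O(\varepsilon)\sup_{I(x)}|g|.\tag{19}$$

*Step 3: convexity survives for a block.* Call a function a *bump* if it is positive on a bounded interval and zero elsewhere. Its *distortion* is the ratio of its supremum to its infimum on that interval. Direct differentiation shows that $\mathcal DE(e^x-k)^+$ equals $k^2e^{-x}/(2w)$ on an interval of length $8\delta$ and vanishes elsewhere. It is a bump with distortion at most $e^{8K}$.

Consider any bump $g$ with distortion at most $2e^{8K}$ on an interval $J$ of length between $4\delta$ and $16\delta$. If $I(x)$ misses $J$, both sums in (18) vanish. If it meets $J$, then $J$ contains an endpoint of $I(x)$, because $J$ is longer. The first sum is then at least $(\inf_Jg)/(4K)$. By (19), the right side of (18) can be written as

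$$\sum_i(1+\omega(x))\,b_i(x)\,g(\xi_i(x)),\qquad\sup_x|\omega(x)|=O(\varepsilon).$$

Each summand is a bump on $\xi_i^{-1}(J)$. The bounds on $z_i'$, $(\log b_i)'$, and $\omega$ give a constant $c=c(K)$ such that its length differs from that of $J$ by a factor of at most $e^{c\varepsilon}$, and its distortion grows by at most the same factor.

Put $m=\lfloor(\log2)/(c\varepsilon)\rfloor$. The length and distortion restrictions persist for $m$ iterations. By linearity, $\mathcal DB^jE(e^x-k)^+$ is a finite sum of bumps for $0\le j\le m$. Taking positive mixtures over $k$ shows that

$$B^jE\text{ preserves convexity for }0\le j\le m.\tag{20}$$

*Step 4: comparison.* Let $x_n$ be the log odds under any recursive summary, and let $\psi$ be convex. For $j\le\min\{m,n\}$, (3) and (20) give

$$\mathbb E_0\psi(x_n)\le\mathbb E_0E\psi(x_n)\le\mathbb E_0B^jE\psi(x_{n-j}).$$

The function $B^jE\psi$ is again convex, and (17) bounds it by $B^{j+R}\psi$. Divide the horizon into $\lceil n/m\rceil$ blocks of length at most $m$ and repeat. Positivity of $B$ gives

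$$\mathbb E_0\psi(x_n)\le B^{\,n+R\lceil n/m\rceil}\psi(x_0).$$

The right side is the full-history expectation at date $n+R\lceil n/m\rceil$. Since $1/m=O(\varepsilon)$, the theorem follows. □

The bound applies to the primitives of Acemoglu et al. (2022) with every action recorded. A customer buys when $\theta\ge p-q$, and her review depends on where $\theta+\zeta+Q-p$ falls among finitely many thresholds.

COROLLARY 2 (Dispersed ex post tastes). *Let $\theta$ be bounded, with a continuously differentiable density on $[p-1,p]$ and positive mass on each side of that interval. Let $\zeta=\beta\zeta_0$, where $\zeta_0$ is independent of $\theta$ and has mean zero and a positive continuous density on $\mathbb R$. Let the review thresholds be fixed distinct multiples of $\beta$. There is a constant $c$ such that, for all sufficiently large $\beta$, every prior, and every $n$,*

$$N(n)\le(1+c/\beta)n+c.$$

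PROOF. The no-purchase probability does not depend on quality. Every other category has probability

$$\int_{\theta\ge p-q}\Phi_i\big((\theta+Q-p)/\beta\big)\,dF_\theta(\theta),$$

where $\Phi_i$ is positive, continuously differentiable, and independent of $\beta$. For large $\beta$, all probabilities are bounded away from zero and have two uniformly bounded derivatives. The differences $\pi_1-\pi_0$ and their first two derivatives are $O(1/\beta)$. The top category has $\Phi_i'>0$, so its log-likelihood ratio is bounded below by a positive multiple of $1/\beta$. Thus (15) holds with a fixed $K$, and (16) holds with $\varepsilon=O(1/\beta)$. □

## 7. Scope

The results require the platform to show everything it remembers. A platform that hides all reviews until date $n$ keeps the public belief at $\eta$ and then attains error exponent $C(\eta)$. In Xon's example this exceeds $\Gamma^*=C(0)$. A rounded display of a privately stored average also falls outside the recursive class. Binary quality is used throughout, since the proofs rely on a one-dimensional family of risk functions.

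The exponents in Theorem 1 describe error probabilities. They are distinct from the almost-sure exponents bounded by Xon (2026), so Proposition 1 does not conflict with that bound. Proposition 1 and the negative-selection example are specified through review probabilities and are not derived from taste distributions. The first also uses the symmetry of its market.

The full-history exponent is defined as a lower limit, and its convergence in every regular market is not established here. Necessity in Theorem 2 allows arbitrary launch signals. The order $\varepsilon n$ in Theorem 3 is an upper bound and is not claimed to be sharp.
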